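# THE PARALLEL COMPLEXITY OF BI-LIPSCHITZ BLOCK TRIANGULAR SYSTEMS IS $m^{1-\Theta(1/\kappa)}$ IN THE SUM NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward substitution solves a block lower triangular nonlinear system with $m$ blocks in $m$ rounds of block solves. We ask how many rounds are needed when the system is globally bi-Lipschitz with condition number $\kappa$. If errors are measured by the sum of arbitrary block norms, the worst-case answer for large $\kappa$ is $m^{1-\Theta(1/\kappa)}$. Thus an unbounded speedup is possible exactly when $\kappa=o(\log m)$. The upper bound comes from a randomized Gauss–Seidel ordering that uses one processor per block and no off-diagonal derivatives. The lower bound needs very large blocks and bounded queries, but it allows all derivatives, exact block solves, and any prescribed number of processors. For the other $\ell_p$ norms, including the maximum norm, we prove the same lower bound and weaker sublinear upper bounds. For linear systems, in exact arithmetic and in every $\ell_p$ norm, the best deterministic methods use $m^{1-\kappa^{-1+o(1)}}$ matrix–vector products and block diagonal solves in total, with no transposes. Standard Krylov methods can need a fixed multiple of $m$.

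**Key words.** block triangular systems, nonlinear Gauss–Seidel method, asynchronous iteration, parallel complexity, lower bounds

**AMS subject classifications.** 65H10, 65Y05, 65F10, 68Q17

## 1. Introduction.

We consider the system $F(x)=0$, where $F:R^n\to R^n$ has the block lower triangular form

$$F(x)=\big(F_1(x_1),\ F_2(x_1,x_2),\ \dots,\ F_m(x_1,\dots,x_m)\big),\qquad x_i,\,F_i\in R^{n_i}. \tag{1.1}$$

Dennis, Martínez, and Zhang [4] proposed permuting a sparse system into this form before the nonlinear iteration begins. They proved fast local convergence of Gauss–Seidel–Newton methods when the coupling between blocks is only Lipschitz. Those methods visit the blocks one after another. Their fully parallel method, Jacobi–Newton, has an error estimate with a lag of about $m$ iterations. They left the development of synchronous and asynchronous parallel variants for later work.

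The underlying question is whether $m$ consecutive stages are necessary. We study it for well-conditioned systems. Let $|\cdot|$ be an arbitrary norm on each $R^{n_i}$, and let $\|x\|$ be the $\ell_p$ norm of $(|x_1|,\dots,|x_m|)$. The case $p=1$, which we call the *sum norm*, is the norm used in [4]. We assume that

$$\mu\|x-x'\|\le\|F(x)-F(x')\|\le L\|x-x'\|\quad\text{for all }x,x'\in R^n,\qquad \kappa=L/\mu. \tag{1.2}$$

We assume no differentiability, monotonicity, or contraction property, and each block may depend on all earlier ones. In one *round*, each processor may evaluate one $F_i$ or solve one diagonal block.

Our main result is that in the sum norm the number of rounds lies between $c\,m^{1-C/\kappa}$ and $C\,m^{1-c/\kappa}$. Here $\kappa$ and $m$ are large, $\kappa\le m$, and the error is to be reduced by a factor such as $m^{-3}$. The lower bound uses very large blocks and allows queries in a ball of any prescribed radius.

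We also prove sublinear upper bounds for every other $p$, although they do not match the lower bound. For linear systems we nearly match it for every $p$. In that case we also remove the main assumption of [4], namely, that different blocks can be evaluated at different points for the price of one evaluation of $F$.

The closest earlier work that we know is as follows. Kung [8] showed that exact evaluation of nonlinear rational recurrences admits only a constant speedup in an algebraic model. Song et al. [13] applied Jacobi and hybrid Jacobi–Gauss–Seidel iterations to triangular systems from machine learning, with a worst-case guarantee of $m$ rounds. Gonzalez et al. [6] related parallel speed to conditioning for block bidiagonal systems, and obtained polylogarithmic time under stability hypotheses. Our lower bound shows that bounded conditioning has no such consequence for the general form (1.1). Dereziński, Epperly, and Meyer [5] showed that, without transposes, general linear systems need on the order of $n$ products even when perfectly conditioned. We show that triangular systems behave differently.

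Several of our ideas have relatives elsewhere. Deleting a small part of a dependency graph at each scale recalls the depth reduction of Valiant [14]. Small gains in an exponent that depend on a condition number occur in the work surveyed by Nikolski [10]. The damping in §4.3 was suggested by the perturbation argument of Shneiberg [12]. Our lower bound hides random directions in the manner of Nemirovski [9] and Carmon et al. [2], and it uses slow spirals like those of John [7]. None of our proofs depends on these results.

Section 2 reviews the standard methods, and §3 explains how an ordering of block solves is run in parallel. Section 4 defines three new methods. The results are stated in §5 and discussed in §6. The main proofs are in the Appendix. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. The standard methods.

The nonlinear Gauss–Seidel method [11] solves the blocks in order and takes $m$ rounds. The nonlinear Jacobi method solves all of them at once from the old values, and it terminates after at most $m$ rounds.

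A bound on $\kappa$ does not make the Jacobi method fast, even with optimal polynomial acceleration. Let $S$ be the $m\times m$ lower shift matrix, and consider $Ax=e_1$ with $A=\exp(2\pi S)$. This matrix has unit diagonal, and $\kappa\le e^{4\pi}$ for every $p$. After $k$ steps from zero, the residual of the Jacobi method or of GMRES has the form $\sum_{j=0}^kq_jA^je_1$ with $q_0=1$. Its entries are the first $m$ Taylor coefficients of $f(z)=\sum_jq_je^{2\pi jz}$. Let $\rho$ be their largest modulus, and let $Q=\max|q_j|$.

The $q_j$ are the Fourier coefficients of $f$ on the segment from $-\mathrm i/2$ to $\mathrm i/2$. For $k\le m/40$ this gives

$$Q\le2\rho+kQ\sum_{\nu\ge m}\frac{(\pi k)^\nu}{\nu!}\le2\rho+\frac Q2 .$$

Hence $\rho\ge1/4$.

Newton's method solves this linear example in one step, at the cost of forming the whole Jacobian. Theorem 5.5 will show that derivatives do not remove the difficulty for nonlinear systems.

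## 3. Sequential order vs. parallel rounds.

For an interval $I$ of indices, $x_I$ and $F_I$ denote the corresponding parts of $x$ and $F$, and $x_{<I}$ denotes the earlier variables. A *relaxation of block $i$ with accuracy $\theta$ and target $y$* replaces $x_i$ by a vector $u$ such that

$$|F_i(x_{<i},u)-y|\le\theta\,|F_i(x_{<i},x_i)-y|. \tag{3.1}$$

The target is zero unless we say otherwise. We assume that $u$ is a fixed function of $i,x_1,\dots,x_i,y$. An exact solve qualifies, and so do inner Newton steps whenever they achieve (3.1).

A *word* is a finite sequence of block indices. To apply it, we relax those blocks in that order, always using the latest values. By (1.1), a relaxation of block $i$ depends only on earlier relaxations of blocks $j\le i$.

Assign to each letter of the word the length of the longest nondecreasing subsequence that ends there, and perform its relaxation in the round with that number. Every value it needs is then available, and equal letters fall in different rounds. So with one processor per block, *the number of rounds is the length of the longest nondecreasing subsequence of the word.*

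The processors keep older values and read the ones that the word prescribes. This is an asynchronous iteration in the sense of [1], [3], with the delays chosen in advance.

## 4. Variants of forward substitution.

Each method saves a small fraction of the rounds at the cost of a small error. Further passes follow closely behind and remove the error. The construction is then repeated at a larger scale, so that the savings multiply.

**4.1. Gauss–Seidel with random skips.** Let $p<\infty$ and $W=\lceil(64\kappa)^p\rceil$. We define a random word $w_l(R)$ for every interval $R$. The word $w_0(R)$ lists $R$ in increasing order.

For $l\ge1$ put $h=2\cdot5^{l-1}$. The word $w_l(R)$ consists of two independent *passes*. A pass starts with $s=\min R$ and repeats the following *stage* while $s\in R$.

1. Draw $j$ uniformly from $\{W,\dots,2W-1\}$.
2. Append an independent copy of $w_{l-1}(R\cap[s,s+jh))$.
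3. Skip the next $h$ indices, and replace $s$ by $s+(j+1)h$.

The word depends on $F$ only through $\kappa$.

**4.2. The relay method.** Random skipping fails in the maximum norm, because a single skipped block can carry the whole error. The next method spreads the error of a skip over many blocks. Put

$$\eta=\frac1{128\kappa^3},\qquad N=\lceil10\kappa^2\rceil,\qquad J=\lceil\log_2(1/\eta)\rceil,\qquad B=2JN(N+1).$$

A solver of level $l$ acts on an interval $R$ of $B^l$ blocks, with the earlier variables fixed. It receives a starting value and a target $y$, and its task is to reduce $\|F_R-y\|$ by the factor $\eta$. A solver of level 0 is a relaxation.

At level $l\ge1$, subtract the target from $F$, regard $R$ as $B$ superblocks, and make $J$ passes. A pass with input $x$ works through consecutive groups of $N+1$ superblocks. Number the superblocks of the current group $0,\dots,N$. We build trajectories $u^0,\dots,u^N$, all of which agree before the group with the output of the pass so far. Set $u^0_0=x_0$. For $j=0,\dots,N-1$ perform the following *step*.

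1. Evaluate $y_j=F_j(u^j)$.
2. Run solvers of level $l-1$ simultaneously, each started at the corresponding superblock of $x$. One computes $u^j_{j+1}$ with target $0$. The others compute $u^k_j$ for $k>j$, with target $(1-k/N)y_0$ if $j=0$ and target $y_j$ if $j\ge1$.
3. Set $u^{j+1}_{j+1}=u^j_{j+1}$.

The output on the group is $u^N$. Thus $N+1$ superblocks take $N$ steps.

**4.3. Damped substitution for linear systems.** Let $F(x)=Ax-b$. In this subsection put

$$\eta=\frac1{512\kappa^3},\quad z=1-\frac1{8\kappa},\quad N=1+\lceil8\kappa\ln(1/\eta)\rceil,\quad J=\lceil\log_3(1/\eta)\rceil,\quad B=4JN.$$

A solver of level 0 applies the inverse of a diagonal block. A solver of level $l\ge1$ again treats $B$ superblocks in $J$ passes. Each pass is applied to the residual left by the earlier passes, and the results are added.

To describe a pass, write $A=(A_{ij})$ for the matrix of the superblocks and $b$ for the current right side. Let $A^z=(z^{i-j}A_{ij})$, and let $A_1$ be the first block subdiagonal of $A$. Put

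$$M=A-A^z-(1-z)A_1,\qquad\text{so that }M_{ij}=0\text{ unless }j\le i-2 .$$

For $g=0,\dots,4J-1$, group $g$ consists of the superblocks $gN+1,\dots,(g+1)N$. Let $V_g$ be this group together with the next $N-2$ superblocks, if they exist. The pass returns $x=\sum_gu^g$. The vector $u^g$ is supported on $V_g$ and is computed by forward substitution, with solvers of level $l-1$, from

$$(A^zu^g)_i=\begin{cases}(b-Mx)_i,&i\text{ in group }g,\\0,&i\text{ in the rest of }V_g.\end{cases} \tag{4.1}$$

We compute $u^g_i$ in step $i-g$, and so gain one step per group.

## 5. Complexity results.

We assume (1.1) and (1.2) throughout this section.

LEMMA 5.1. *For every interval $R$ and every fixed $x_{<R}$, the map $x_R\mapsto F_R(x)$ is a bijection satisfying* (1.2). *In particular, $F$ has a unique zero $x^*$.*

*Proof.* A map of a finite-dimensional space into itself that satisfies (1.2) has closed range. Its range is open by invariance of domain, so it is a bijection.

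A final segment of the indices inherits (1.2) directly. For an initial segment, the upper bound follows by extending two given vectors with the same later variables. For the lower bound, extend each so that all later components of $F$ vanish. Finally, every interval is an initial segment of a final segment. □

THEOREM 5.2. *Let $1\le p<\infty$, $0<\gamma\le1$, and $l=\lfloor\gamma\log_5m\rfloor$. Apply $q$ independent copies of $w_l(\{1,\dots,m\})$ to any $x^0$, using relaxations of accuracy $1/(34\kappa)$. The result $x$ satisfies*

$$\big(E\|x-x^*\|^p\big)^{1/p}\le32^{-q}\|x^0-x^*\|. \tag{5.1}$$

*There are at most $q\,m^{1+\gamma/2}$ relaxations. With one processor per block, the number of rounds is at most*

$$2\,m^{-\gamma/(7W)}\,(m+q\,m^\gamma),\qquad W=\lceil(64\kappa)^p\rceil. \tag{5.2}$$

*Proof.* See the Appendix.

In the next two theorems $0<\epsilon\le1/2$, and $C_\kappa$ depends only on $\kappa$.

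THEOREM 5.3. *Let $p=\infty$. Repeated use of the deterministic relay method, on $m$ processors, reduces $\|F\|$ by the factor $\epsilon$ from any starting point in at most*

$$C_\kappa\,m^{1-c/(\kappa^2\log2\kappa)}\log(1/\epsilon)$$

*rounds of block evaluations and of relaxations with accuracy $1/(128\kappa^3)$ and prescribed targets.*

*Proof.* See the Appendix.

The following result counts all products and uses no parallelism.

THEOREM 5.4. *Let $1\le p\le\infty$ and $F(x)=Ax-b$, and let $D$ be the block diagonal part of $A$. In exact arithmetic, a deterministic method finds $x$ with $\|Ax-b\|\le\epsilon\|b\|$ using at most*

$$C_\kappa\,m^{1-c/(\kappa\log^22\kappa)}\log(1/\epsilon)$$

*products of $A$ or $D^{-1}$ with a vector. Its only other operations are vector additions and multiplications of blocks by scalars.*

*Proof.* See the Appendix.

For the lower bound we give a method more information than it gets in §4. It knows $m$, $\mu$, $L$, and the norms. A *query* $(i,x,y)$ returns $F_i(x)$, all derivatives of $F_i$ at $x$, and the exact solution $u$ of $F_i(x_{<i},u)=y$. A *$(P,R_0)$-method* makes at most $P$ queries per round, all with $\|x\|,|y|\le R_0$. It may be randomized, and its other computations are free.

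THEOREM 5.5. *There are absolute constants $c,C,\kappa_0,m_0$ with the following property. Let $1\le p\le\infty$, $m\ge m_0$, and $\kappa_0\le\kappa\le m$, and let $P,R_0\ge2$. There are block sizes and block norms, Euclidean if $p=2$, for which the following hold.*

(a) *There is a distribution on $C^\infty$ systems satisfying* (1.1) *and* (1.2), *with $\|x^*\|=1$, on which every $(P,R_0)$-method using at most $m^{1-C/\kappa}/13$ rounds has error at least $c/\kappa^2$ with probability at least $0.99$. For fixed $m,\kappa,p,R_0$, the block size in this part is $O(\log P)$.*

(b) *For every deterministic method that obtains only $P$ values of $F$ per round and uses at most $m^{1-C/\kappa}/13$ rounds, there is a linear system satisfying* (1.1) *and* (1.2), *with identity diagonal blocks and $\|x^*\|=1$, on which its error is at least $c/\kappa^2$.*

*Proof.* See the Appendix.

Part (a) allows exponentially many processors in the number of unknowns. Part (b) shows that the gain in the exponent of Theorem 5.4 is optimal up to the factor $\log^22\kappa$.

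To combine the nonlinear bounds, normalize so that $x^0=0$, $\|x^*\|=1$, and $L=1$. Let $\mathcal R(m,\kappa,\epsilon)$ be the least number of rounds in which some method attains error at most $\epsilon$, with probability at least $1/2$, on every system satisfying (1.1) and (1.2) with $p=1$. The method may use any $P$ and $R_0$ that depend only on $m,\kappa,\epsilon$.

COROLLARY 5.6. *If $m\ge m_0$, $\kappa_0\le\kappa\le m$, and $2^{-\sqrt m}\le\epsilon<c/\kappa^2$, then*

$$\tfrac1{13}\,m^{1-C/\kappa}\le\mathcal R(m,\kappa,\epsilon)\le4\,m^{1-1/(910\kappa)}.$$

*In particular, for $\kappa=\kappa(m)$ in this range, $\mathcal R(m,\kappa,m^{-3})=o(m)$ if and only if $\kappa=o(\log m)$.*

*Proof.* The lower bound is Theorem 5.5(a). For the upper bound, use Theorem 5.2 with $\gamma=1/2$, $q=\lfloor\sqrt m\rfloor$, and $W\le65\kappa$, and apply Markov's inequality. One relaxation multiplies the error by at most $1+2\kappa$, so the queries are bounded in terms of $m$ and $\kappa$. □

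## 6. Summary and open problems.

In the sum norm, the best worst-case speedup over forward substitution is $\exp(\Theta(\kappa^{-1}\log m))$, up to constant factors, in the range of Corollary 5.6. An ordering of ordinary block relaxations attains it. Off-diagonal derivatives and additional processors can change only the constants.

These are complexity results, and we have run no numerical experiments. The constants are too poor to suggest a practical gain. The proof of Theorem 5.4 also uses scalings that would be unsuitable in floating point arithmetic.

Three questions remain open.

- For nonlinear systems with $p>1$ our bounds do not match. In the Euclidean norm the gain in the exponent lies between $c/\kappa^2$ and $C/\kappa$.
- The blocks in Theorem 5.5(a) are exponentially large in $m$. We do not know the sharp exponent for blocks of bounded or polynomial size.
- We do not know whether $o(m)$ evaluations of the whole of $F$ suffice for nonlinear systems, as they do in Theorem 5.4.

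## A. Proofs of the complexity results.

*Proof of Theorem 5.2.* For an interval $R$, let $\xi_R$ solve $F_R(x_{<R},\xi_R)=0$, and put $\Delta_R=\mu\|x_R-\xi_R\|$. If $x'$ agrees with $x$ before $R$, Lemma 5.1 gives

$$\mu\|x'_R-x_R\|\le\Delta_R+\|F_R(x')\|,\qquad \Delta_R\le\mu\|x'_R-x_R\|+\|F_R(x')\|. \tag{A.1}$$

Partition $R$ into intervals $I$, and put $\rho_I=F_I(x'_{<I},x_I)$. Since $\|\rho_I\|\le\|F_I(x')\|+L\|x'_I-x_I\|$, we get

$$\Big(\sum_I\|\rho_I\|^p\Big)^{1/p}\le\kappa\big(\Delta_R+2\|F_R(x')\|\big). \tag{A.2}$$

We prove by induction on $l$ that the result $x'$ of applying $w_l(R)$ to $x$ satisfies

$$\big(E\|F_R(x')\|^p\big)^{1/p}\le\Delta_R/32. \tag{A.3}$$

For $l=0$, use (3.1) and (A.2) with single blocks. They give $\|F_R(x')\|\le(\Delta_R+2\|F_R(x')\|)/34$, which is (A.3).

Let $l\ge1$, and let $x'$ now be the result of one pass. Consider a stage that starts at $s$, and condition on all earlier stages. Put $V=R\cap[s,s+2Wh)$, and define $\Delta_V$ using the current vector, whose earlier variables are $x'_{<s}$.

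Deleting all letters beyond a given index from $w_{l-1}(V)$ produces a word distributed as $w_{l-1}$ of the shorter interval. This follows from the definition by induction. Also, relaxations of later blocks do not affect earlier ones. We may therefore realize the stage as follows. First apply $w_{l-1}(V)$ to obtain $x''$. Then draw $j$ independently, and keep $x''$ only before the index $s+jh$.

The skipped interval $I$ is one of $W$ equally likely disjoint candidates, and its final residual is $F_I(x''_{<I},x_I)$. By (A.2) on $V$ and the inductive hypothesis, the sum of the $p$th powers of the norms of these candidate residuals has expectation at most $(2\kappa\Delta_V)^p$. Hence the indices covered by this stage, including the skipped ones, contribute at most

$$\Big(32^{-p}+\frac{(2\kappa)^p}W\Big)\Delta_V^p\le2\cdot32^{-p}\Delta_V^p \tag{A.4}$$

to the conditional expectation of $\|F_R(x')\|^p$.

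Each index belongs to at most two of the intervals $V$. Apply the second inequality of (A.1) on each $V$, and then the first on $R$, to obtain

$$\Big(\sum_V\Delta_V^p\Big)^{1/p}\le2^{1/p}\big(\Delta_R+2\|F_R(x')\|\big).$$

Let $f=(E\|F_R(x')\|^p)^{1/p}$, which is finite because there are finitely many words. Summing (A.4) over the stages gives $f\le(\Delta_R+2f)/8$, so $f\le\Delta_R/6$. The new value of $\Delta_R$ is at most $\|F_R(x')\|$. Two passes therefore give the factor $1/36$. This proves (A.3), and (5.1) follows.

Now we count rounds. Put $v_l=(1-1/(4W))^l$. Define the *span* of a nondecreasing subsequence as its last letter minus its first. We claim that a nondecreasing subsequence of $w_l(R)$ with span $\sigma$ has at most $v_l(\sigma+5^l)$ terms. This is clear for $l=0$.

Consider such a subsequence within one pass of level $l$, and suppose it crosses $k$ skipped intervals. It splits into at most $k+1$ subsequences of words of level $l-1$, whose spans add to at most $\sigma-kh$. Also $\sigma\le2Wh(k+1)$. Since $5^{l-1}=h/2$, its length is at most

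$$v_{l-1}\Big(\sigma-kh+\frac{(k+1)h}2\Big)=v_{l-1}\Big(\sigma-\frac{(k+1)h}2+h\Big)\le v_l\sigma+v_{l-1}h .$$

Over two passes the spans add to at most the total span, and $2v_{l-1}h\le v_l5^l$. This proves the claim.

In the same way, $q$ copies need at most $v_l(m+q5^l)$ rounds. Since $v_l\le2m^{-\gamma/(7W)}$ and $5^l\le m^\gamma$, we obtain (5.2). Each index occurs at most $2^l\le m^{\gamma/2}$ times in each copy. □

*Proof of Theorem 5.3.* Suppose that solvers of level $l-1$ achieve the factor $\eta$. By Lemma 5.1, the system of superblocks satisfies (1.2). Consider a pass with input $x$, and put $r=\|F(x)\|$. We show, group by group, that its output has residual at most $r/2$.

Suppose this holds before the current group. There the output is within $3r/(2\mu)$ of $x$, so $|y_0|\le5\kappa r/2$.

More generally, suppose that a trajectory $u$ has residual at most $3\kappa r$ before superblock $j$. Then it is within $4\kappa r/\mu$ of $x$ there, and $|F_j(u_{<j},x_j)|\le5\kappa^2r$. A solve whose target has norm at most $3\kappa r$ therefore misses that target by at most

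$$\tau=8\kappa^2\eta r=\frac r{16\kappa}.$$

We show by induction on $j\ge1$ that $|y_j|\le7r/16$, where $y_N=F_N(u^N)$. This also keeps all targets and residuals below $3\kappa r$, so the bound $\tau$ applies throughout.

On superblocks $0,\dots,j-1$, the residuals of $u^k$ for $k=j-1$ and $k=j$ are within $\tau$ of

$$\big((1-k/N)y_0,\ y_1,\ \dots,\ y_{j-1}\big).$$

By Lemma 5.1, these two trajectories differ there by at most $(|y_0|/N+2\tau)/\mu$. They agree on superblock $j$, and $|F_j(u^{j-1})|\le\tau$. Hence

$$|y_j|\le\tau+\kappa\Big(\frac{|y_0|}N+2\tau\Big)\le\frac r{16}+\frac r4+\frac r8=\frac{7r}{16}.$$

The residual of $u^N$ is within $\tau$ of $(0,y_1,\dots,y_N)$, so it is at most $r/2$. Thus $J$ passes achieve the factor $\eta$ at level $l$.

A pass can begin a group as soon as it has finished the preceding group and the preceding pass has finished this one. There are $2JN$ groups, so the number of steps is at most

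$$(2JN+J)N=B',\qquad B'=\Big(1-\frac1{2N+2}\Big)B .$$

At most $J(N+1)\le B$ solvers run at once, so $B^l$ processors suffice. The number of rounds satisfies $T_0=1$ and $T_l\le B'(T_{l-1}+1)$, whence $T_l\le3(B')^l$.

Append trivial equations $Lx_i=0$ until the number of blocks is a power $B^l<Bm$. Using only $m$ processors costs a further factor of at most $B$. The total is at most $C_\kappa m^{1-1/((2N+2)\ln B)}$ rounds. Repeating the solver completes the proof. □

*Proof of Theorem 5.4.* Suppose that solvers of level $l-1$ achieve relative residual $\eta$, and consider one pass of level $l$.

Cut each link between consecutive superblocks independently with probability $1-z$. The expectation of the resulting block diagonal part of $A$ is $A^z$. So $\|A^z\|\le L$ and $\|M\|\le3L$. The inverse of $A^z$ is $G=(A^{-1})^z$, and the same argument gives $\|G\|\le1/\mu$.

Put $s=b-Mx$, and let $s^g$ be its restriction to group $g$. On $V_g$ we have $u^g=G(s^g+e^g)$, where the errors of the inner solves satisfy $|e^g_i|\le2\eta L|u^g_i|$. It follows that $\|u^g\|\le2\|s^g\|/\mu$ and $\|e^g\|\le4\eta\kappa\|s^g\|$. The sets $V_g$ overlap at most twice. So these errors contribute at most $8\eta\kappa\|s\|/\mu$ to $x-Gs$.

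The remainder of $x-Gs$ comes from omitted entries of $G$, all at distance at least $N-1$ from the diagonal. Its norm is at most

$$\sum_{k\ge N-1}z^k\,\frac{\|s\|}\mu\le8\eta\kappa\,\frac{\|s\|}\mu .$$

Hence $\|A^zx-s\|\le16\eta\kappa^2\|s\|=\|s\|/(32\kappa)$.

Let $\rho=\|Ax-b\|$. Then $L\|x\|\le\kappa(\|b\|+\rho)$ and $\|s\|\le4\kappa(\|b\|+\rho)$. Since

$$Ax-b=(A^zx-s)+(1-z)A_1x,$$

we get $\rho\le(\|b\|+\rho)/4$, or $\rho\le\|b\|/3$. So $J$ passes achieve the factor $\eta$.

Next we check the schedule. Besides the earlier entries of $u^g$, equation (4.1) for $i$ in group $g$ uses only entries $u^{g'}_k$ with $g'<g$ and $k\le i-2$. If $g'=g-1$, then $k-g'<i-g$. If $g'\le g-2$, then $k\le(g'+2)N-2$, so $k-g'\le g(N-1)<i-g$. All these entries are therefore available in step $i-g$.

A superblock $i$ in group $g$ is used only in steps $i-g$ and $i-g+1$. Each pass can thus follow the preceding one by two steps, and no superblock is used twice in one step. The $J$ passes take at most

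$$B-4J+1+2(J-1)\le B',\qquad B'=\Big(1-\frac1{2N}\Big)B$$

steps.

Pad the system as before, and divide the blocks into consecutive windows of length $B^l$. Suppose for the moment that one product can apply the block diagonal part of $A$ with respect to these windows. Run the solver of level $l$ on all windows simultaneously.

Each right side needed in a step is a known vector plus a sum $\sum_{k<i}A_{ik}y_k$ with known $y_k$. So a step needs at most $B$ products. It also needs one simultaneous call at level $l-1$, with zero right sides on idle superblocks. The operation count satisfies $T_0=1$ and $T_l\le B'(T_{l-1}+B)$. Hence $T_l\le(2B+1)(B')^l$, which at the top level is at most $C_\kappa m^{1-1/(2N\ln B)}$.

Finally, let $Z$ multiply window number $\omega$ by $\Lambda^\omega$. Applying $Z^{-1}AZ$ costs one product with $A$, and this matrix differs from the required block diagonal part by at most $L/(\Lambda-1)$ in norm. The whole solver is a fixed polynomial in these block diagonal parts, in $D^{-1}$, and in block projections, and $\|D^{-1}\|\le1/\mu$. So for $\Lambda$ large enough in terms of $m$ and $\kappa$, the modified solver achieves the factor $2\eta$. Repeating it completes the proof. □

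We need an auxiliary lemma for Theorem 5.5. Consider a finite set of *nodes* $\nu=(i,j,t)$, where $i=1,\dots,m$ is the block index. Each node carries a vector $x_\nu\in R^d$. To define $\|x\|$, take the Euclidean norm over $t$ and $R^d$, and then the $\ell_p$ norm over $(i,j)$. A scalar matrix indexed by the nodes acts on these vectors for every $d$.

LEMMA A1. *Let $m\ge m_0$, $1/m\le\delta\le1/4$, $\alpha=1-\delta$, and $k=\lfloor m^\alpha/12\rfloor$. There are a node set, levels $\operatorname{lev}(\nu)\in\{0,\dots,k\}$, a real block lower triangular matrix $A$ with identity diagonal blocks, and a scalar vector $\beta\ne0$ supported on level $0$, such that*

(i) *$A_{\nu\nu'}=0$ if $\operatorname{lev}(\nu)>\operatorname{lev}(\nu')+1$;*

(ii) *$\|A\|\le C$ and $\|A^{-1}\|\le C/\delta$ for every $d$;*

(iii) *the part of $A^{-1}\beta$ on level $k$ has norm at least $c\delta\|\beta\|$.*

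*Proof.* At first let $t$ range over all integers. Identify a sequence $(x_t)$ with the function $\sum x_tw^t$ on the unit circle. Let $\mathcal A$ be the algebra of functions that are continuous on $|w|\ge1$, analytic on $|w|>1$, in both cases including $\infty$, and real on the real axis. Each is a uniform limit of real polynomials in $1/w$.

*Step 1: the symbol.* Put $a=\alpha/(1+\alpha)$, $b=1/(1+\alpha)$, $\zeta=1-z$, and $s=(w-1)/(w+1)$. Thus $\operatorname{Re}s>0$ when $|w|>1$. With principal powers, define

$$\Phi(z,w)=\frac{\zeta^a-s^b}{\zeta^a+s^b},\qquad \varphi=\frac{\Phi(z,w)}{\Phi(0,w)}=\sum_{i\ge0}\varphi_i(w)z^i,\qquad \psi=\frac1\varphi=\sum_{i\ge0}\psi_i(w)z^i .$$

For $|z|<1$ and $|w|\ge1$, the denominator of $\Phi$ does not vanish. If $|w|=1$, neither does the numerator, because $a<b$.

The only zero of $\Phi(0,\cdot)$ is a simple one at $\infty$, and $\tan(\pi/8)\le|\Phi(0,w)|\le1$ on the circle. Hence $\varphi_0=\psi_0=1$ and $\varphi_i\in w\mathcal A$. For $i\ge1$, the functions $\varphi_i$ and $\psi_i$ are continuous on the circle and vanish where $s=0$ or $s=\infty$.

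For an integer $e$, let $\Gamma_e=\{|w|=1:\ 2^e\le|s|\le2^{e+1}\}$. We claim that

$$\sum_i\sup_{\Gamma_e}|\varphi_i|\le C_1,\qquad \sum_i\sup_{\Gamma_e}|\psi_i|\le C_1/\delta \tag{A.5}$$

for an absolute constant $C_1\ge1$. We have $\Phi=1-f_+$ and $1/\Phi=1+f_-$, where $f_\pm=2s^b/(\zeta^a\pm s^b)$. So it is enough to estimate the Taylor coefficients of $f_\pm$.

Put $\rho=|s|^{1/\alpha}$, which varies by a bounded factor on $\Gamma_e$. The functions $f_\pm$ are meromorphic in $z$ off $[1,\infty)$, bounded near $z=1$, and tend to zero at infinity. Deform Cauchy's coefficient integral onto the two sides of the cut, where $z=1+y$ with $y>0$.

On the cut, the angle between $\zeta^a$ and $s^b$ is $a\pi\pm b\pi/2$, which lies in $[\pi/7,3\pi/4]$. So $|\zeta^a\pm s^b|\ge c(y^a+\rho^a)$, and the jump of $f_\pm$ is at most $C\min(y/\rho,\rho/y)^a$. Since $\sum_{i\ge0}(1+y)^{-i-1}=1/y$, the cut contributes at most

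$$C\int_0^\infty\min(y/\rho,\rho/y)^a\,\frac{dy}y\le C$$

to either sum in (A.5).

The function $f_+$ has no pole. The function $f_-$ has one, at $\zeta_0=\rho\exp(\pm\mathrm i\pi/(2\alpha))$, with residue of modulus $2\rho/a$. Since $|1-\zeta_0|\ge1+\delta\rho$, this pole contributes at most $C\rho(1+\delta\rho)^{-i-1}$ to the $i$th coefficient. The suprema of these terms over $\Gamma_e$ sum to at most $C/\delta$. This proves (A.5).

*Step 2: the matrix.* Choose an integer $K$ with $2^K>2m$. Enlarge $\Gamma_{-K}$ and $\Gamma_K$ to include all smaller and all larger values of $|s|$, respectively. By continuity, for large $K$ the bounds (A.5) hold on these two sets as well when the sums are restricted to $1\le i<m$.

Put $\chi_j=s/(s+2^j)$ for $-K<j\le K$, with $\chi_{-K}=1$ and $\chi_{K+1}=0$. For $|j|\le K$ let $g_j=(\chi_j-\chi_{j+1})^{1/2}$. In particular,

$$g_j^2=\frac{2^js}{(s+2^j)(s+2^{j+1})}\qquad\text{for }|j|<K .$$

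Then $g_j\in\mathcal A$, $\sum_jg_j^2=1$, and $|g_j|\le C\,2^{-|j-e|/2}$ on $\Gamma_e$ for $|e|\le K$.

Let $g$ be the column vector $(g_j)$. Let $A$ be the $m\times m$ block lower triangular Toeplitz operator with symbol $I+(\varphi-1)gg^T$. Since $g^Tg=1$, its inverse has symbol $I+(\psi-1)gg^T$.

For $i>i'$, the entry of $A^{-1}$ in position $(i,j),(i',j')$ is multiplication by $\psi_{i-i'}g_jg_{j'}$. Its norm is at most

$$C\sum_{|e|\le K}2^{-|j-e|/2}\,2^{-|j'-e|/2}\sup_{\Gamma_e}|\psi_{i-i'}| .$$

By (A.5), every row sum and column sum of these norms is at most $C/\delta$. For $A$ the corresponding sums are at most $C$. This gives (ii) for all $p$ and $d$.

*Step 3: the right side.* Put

$$\lambda=\ln(72C_1/\delta),\qquad r=1-\frac{4\lambda}m,\qquad \sigma=(1-r)^\alpha,\qquad u=\frac{1-\sigma}{1+\sigma}.$$

For $m\ge m_0$ we have $1/m\le\sigma\le4\lambda/m^\alpha\le1/2$. Hence $u^k\ge\exp(-3\sigma k)\ge\exp(-\lambda)$. Also $r^{m/2}\le\exp(-2\lambda)$.

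Fix $j$ with $2^j\le\sigma<2^{j+1}$. The function $h(w)=\sqrt{1-u^2}/(1-u/w)$ is a unit vector supported on $t\le0$. Let $\beta$ equal $r^{m-i}h$ in position $(i,j)$ for each $i$, and let it vanish elsewhere.

In $|w|>1$, the function $1/\Phi(r,w)$ has only one pole. It lies at $w_0=1/u$, where $s=\sigma$, and its principal part is $(1-u^2)/(bu(1-uw))$. So for $t\ge1$ the coefficient of $w^t$ in $\psi(r,w)g_j^2h$ is

$$\Phi(0,w_0)\,g_j(w_0)^2\,\sqrt{1-u^2}\;u^{t-1}/b .$$

The first two factors are each at least $1/6$. The coefficients with $t\ge k$ therefore have Euclidean norm at least $u^k/36$.

In position $(i,j)$, the vector $A^{-1}\beta$ equals

$$r^{m-i}\Big(h+\sum_{1\le q<i}r^q\psi_qg_j^2h\Big).$$

For $i>m/2$, completing the series changes the bracket by at most $C_1r^{m/2}/\delta$ in norm, by (A.5). The part of the bracket with $t\ge k$ thus has norm at least

$$\frac{\exp(-\lambda)}{36}-\frac{C_1\exp(-2\lambda)}\delta=\frac{\exp(-\lambda)}{72}\ge c\delta .$$

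The indices $i>m/2$ carry at least half the norm of $\beta$. So the part of $A^{-1}\beta$ with $t\ge k$ has norm at least $c\delta\|\beta\|$.

*Step 4: a finite node set.* The finitely many entries of $A-I$ belong to $w\mathcal A$. Approximate each nonzero one uniformly by $w$ times a real polynomial in $1/w$ of degree at most $D_0$, and truncate $h$ to $-D_0\le t\le0$. For large $D_0$, the estimates of Steps 2 and 3 persist with new constants. Now $A$ and $A^{-1}=\sum_{q<m}(I-A)^q$ are both banded in $t$.

Reduce $t$ modulo a large even integer $N_0$, with representatives in $[-N_0/2,N_0/2)$. The entries become circulant matrices, whose norms do not exceed the suprema of their symbols. The finitely supported vector $A^{-1}\beta$ is unchanged.

Give a node the level $\min(k,t)$ if $t\ge0$, and the level $\min(k,\lfloor|t|/(D_0+1)\rfloor)$ if $t<0$. The matrix $A$ increases $t$ by at most 1 and decreases it by at most $D_0$. For large $N_0$, it wraps around only between nodes of level $k$. This proves (i), and (ii) and (iii) are preserved. □

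*Proof of Theorem 5.5.* Apply Lemma A1 with $\delta=C_2/\kappa$, where $C_2$ is a large absolute constant, and take $\kappa_0=4C_2$. Scale $\beta$ so that $\xi=A^{-1}\beta$ has norm 1. By (ii) and (iii),

$$\text{the part of }\xi\text{ on level }k\text{ has norm at least }c\delta^2. \tag{A.6}$$

For $m\ge m_0$ we have $k-1\ge m^{1-\delta}/13$. So it is enough to consider methods that use $k-1$ rounds. Let $v_0,\dots,v_k$ be orthonormal vectors in $R^d$, and reveal $v_0$ to the method.

We begin with (b). Let $V$ map a scalar vector $(a_\nu)$ to $(a_\nu v_{\operatorname{lev}(\nu)})$, and put

$$F(x)=x+V(A-I)V^Tx-V\beta .$$

The linear part has inverse $I+V(A^{-1}-I)V^T$. So (1.2) holds if $C_2$ is large, and $x^*=V\xi$.

Choose $v_s$ after the queries of round $s$ have been made. Take it orthogonal to the earlier $v_j$ and to every node component of every query so far. This is possible for large $d$. By (i), the answers in round $s$ involve only $v_0,\dots,v_s$. Finally, choose $v_k$ orthogonal to the components of the output as well. The error is then at least the quantity in (A.6).

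For (a), choose $v_0,\dots,v_k$ uniformly at random. Let $M_0\ge1$ bound the absolute row sums of $A$. Choose a small number $\tau_k'>0$, and define, in decreasing order of $j$,

$$\tau_j=\exp(-4k)\,\tau_j',\qquad \tau_{j-1}'=\frac{\tau_j}{10M_0},\qquad j=k,\dots,1 .$$

There are smooth functions $\theta_j$ that equal $0$ on $[0,\tau_j]$, equal $\pi/2$ on $[\tau_j',\infty)$, and satisfy $r|\theta_j'(r)|\le1/(2k)$.

Let $T_j:R^d\to R^d$ rotate the component of a vector in the plane of $v_{j-1}$ and $v_j$. The angle is $\theta_j$ of the length of that component, and the direction is from $v_j$ toward $v_{j-1}$. This is a smooth diffeomorphism that preserves length. Both it and its inverse have Lipschitz constant at most $1+1/(2k)$.

Put $\Psi_t=T_1\circ\dots\circ T_t$, with $\Psi_0$ the identity. Then $\Psi_t$ and $\Psi_t^{-1}$ have Lipschitz constants at most 2. Let $U_j$ be the linear rotation through $\pi/2$ in the same plane and direction. It differs from $T_j$ by at most $2\tau_j'$ at every point, and the same holds for the inverses. Hence

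$$\big|\Psi_t^{\pm1}(y)-(U_1\cdots U_t)^{\pm1}y\big|\le4\tau_t',\qquad U_1\cdots U_t\,v_t=v_0 . \tag{A.7}$$

Let $\Psi$ apply $\Psi_{\operatorname{lev}(\nu)}$ at each node $\nu$, and define

$$F(x)=\Psi^{-1}\big(A\Psi(x)-\beta v_0\big).$$

This system is smooth and block lower triangular, and it satisfies (1.2) if $C_2$ is large. Its zero is $x^*=\Psi^{-1}(\xi v_0)$, which has norm 1. By (A.7),

$$|x^*_\nu-\xi_\nu v_k|\le4\tau_k'\quad\text{on level }k. \tag{A.8}$$

Since $A$ has identity diagonal blocks, the value of $F_i$ and the solution of a diagonal block both have, at a node $\nu$, the form

$$\Psi_{\operatorname{lev}(\nu)}^{-1}\Big(\pm\beta_\nu v_0+\sum_{\nu'}\pm A_{\nu\nu'}\Psi_{\operatorname{lev}(\nu')}(q_{\nu'})\Big). \tag{A.9}$$

Here $q=x$ for a value, and $q=(x_{<i},y)$ for a solve. Let $0\le s<k$, and suppose that

$$|\langle q_{\nu'},v_j\rangle|<\tau_0'\quad\text{for all }\nu'\text{ and all }j>s. \tag{A.10}$$

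We claim that every $T_j^{\pm1}$ with $j\ge s+2$ then acts as the identity in (A.9).

For the inner maps this is immediate, since both relevant coordinates are smaller than $\tau_0'$. Their outputs therefore have coordinates smaller than $\tau_0'$ along each $v_j$ with $j\ge s+2$. If $\operatorname{lev}(\nu')\ge s+1$, the output is $\Psi_{s+1}(q_{\nu'})$. By (A.7) and (A.10), its coordinate along $v_0$ is at most $5\tau_{s+1}'$ in modulus.

For the outer map, we need only consider $\operatorname{lev}(\nu)\ge s+2$. Then $\beta_\nu=0$, and by (i) only nodes of level at least $s+1$ contribute. So the argument in (A.9) has coordinate at most $5M_0\tau_{s+1}'$ along $v_0$, and at most $M_0\tau_0'$ along each $v_j$ with $j\ge s+2$.

The outer map applies $\Psi_{s+1}^{-1}$ first. By (A.7), the resulting coordinate along $v_{s+1}$ is at most $9M_0\tau_{s+1}'$, and the later coordinates are unchanged. Since $\tau_{s+2}=10M_0\tau_{s+1}'$, all the remaining rotations have angle zero. This proves the claim. Condition (A.10) is open, so the claim applies to all derivatives as well.

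Now simulate the method, answering round $s+1$ with each $T_j$, $j\ge s+2$, replaced by the identity. In this simulation, the queries of round $s+1$ depend only on $v_0,\dots,v_s$ and on the random choices of the method. The output depends only on those choices and on $v_0,\dots,v_{k-1}$. An output of norm greater than $R_0\ge2$ has error greater than 1. So we may treat the output as one more bounded query, with $s=k-1$.

Given $v_0,\dots,v_s$, each later $v_j$ is uniform on the unit sphere of their orthogonal complement. By the standard bound for spherical caps, each inequality in (A.10) fails with probability at most

$$2\exp\Big(-\frac{(d-k)(\tau_0')^2}{2R_0^2}\Big).$$

The node set and the thresholds do not depend on $P$ or $d$. So for some $d=O(\log P)$, all these inequalities hold with probability at least $0.99$.

On this event, the claim shows by induction on the rounds that the real run agrees with the simulation. Its output $\hat x$ satisfies $|\langle\hat x_\nu,v_k\rangle|<\tau_0'$ at every node. By (A.8),

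$$|\hat x_\nu-x^*_\nu|\ge|\xi_\nu|-5\tau_k'\quad\text{on level }k .$$

If $\tau_k'$ was chosen small enough, (A.6) gives $\|\hat x-x^*\|\ge c/\kappa^2$. □

## REFERENCES

[1] G. M. Baudet, *Asynchronous iterative methods for multiprocessors*, J. ACM, 25 (1978), pp. 226–244.

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[3] D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.

[4] J. E. Dennis, Jr., J. M. Martínez, and X. Zhang, *Triangular decomposition methods for solving reducible nonlinear systems of equations*, SIAM J. Optim., 4 (1994), pp.358–382.

[5] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, in Proc. 39th Conference on Learning Theory, PMLR 336, 2026, pp. 1737–1770.

[6] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. Linderman, *Predictability enables parallelization of nonlinear state space models*, arXiv:2508.16817, 2025.

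[7] F. John, *Rotation and strain*, Comm. Pure Appl. Math., 14 (1961), pp. 391–413.

[8] H. T. Kung, *New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences*, J. ACM, 23 (1976), pp. 252–261.

[9] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[10] N. Nikolski, *Sublinear dimension growth in the Kreiss matrix theorem*, Algebra i Analiz, 25 (2013), no. 3, pp. 3–51.

[11] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[12] I. Ya. Shneiberg, *Spectral properties of linear operators in interpolation families of Banach spaces*, Mat. Issled., 9 (1974), pp. 214–229.

[13] Y. Song, C. Meng, R. Liao, and S. Ermon, *Accelerating feedforward computation via parallel nonlinear equation solving*, in Proc. 38th International Conference on Machine Learning, 2021; arXiv:2002.03629.

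[14] L. G. Valiant, *Graph-theoretic arguments in low-level complexity*, in Mathematical Foundations of Computer Science, Lecture Notes in Comput. Sci. 53, Springer, 1977, pp. 162–176.
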